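# Recovering the Optimal Matching from Historical Data: An All-or-Nothing Threshold in the Data-Driven Prophet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data-driven prophet model of Amjad, Farias, Li and Shah, a policy sees $N$ historical requests and then $T$ future requests in adversarial order. It is scored by the fraction of the hindsight-optimal requests that it selects. With a single capacity constraint, a constant factor in $N/T$ changes the optimal loss by only a constant factor. We show that this conclusion fails for bipartite matching with $d$ resources of capacity $B$. If $N\ge T$, the optimal worst-case loss over long horizons is $\Theta(\min\{1,\sqrt{d/B}\})$. If $N/T$ is a fixed constant in $(0,1)$, it is $\min\{1,d/\sqrt B\}$ up to factors polylogarithmic in $d$. Hence for $B=d^\beta$ with $1<\beta<2$, the best achievable fraction tends to one when $N=T$ and to zero when $N=0.99T$, as $T$ and then $d$ grow. For the same capacities under random arrival order, it tends to $\min\{1,N/T\}$.

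**Keywords:** prophet inequality, online packing, bipartite matching, adversarial models, phase transition

## 1. Introduction

A provider that sells scarce capacity must answer each request when it arrives, usually with nothing to go on but a log of earlier requests. Afterwards, one can ask whether it served the customers it would have chosen in hindsight. Two examples show how the required length of the log depends on what is being sold.

**One Resource:** Suppose $K$ identical slots are for sale. Amjad et al. (2017) show that a threshold computed from $N=\alpha T$ historical requests recovers all but an $O((1+1/\sqrt\alpha)/\sqrt K)$ fraction of the best $K$ among $T$ future requests, and that this rate is optimal. The log should be of the same order as the horizon, and the constant matters little. They propose general packing problems as a direction for further work.

**Two Resources per Request:** Now suppose each job needs a slot in one compute pool and a slot in one storage pool. The hindsight optimum is a maximum-weight matching with capacities, and one extra job can set off a long chain of displacements. We find that the constant $\alpha$ is now decisive. In the worst case, a log one percent shorter than the horizon nearly squares the capacity needed to recover the optimum.

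### 1.1. Our Contributions

There are $d$ resources, each of capacity $B$. All impossibility results are worst-case statements for large $d$ and long horizons.

**An Order-Optimal Policy for $N\ge T$:** A simple generalization of the fixed threshold policy misses an $O(\sqrt{d/B})$ fraction of the optimal matching. No policy improves on this order, however large $N/T$ is.

**A Discontinuity at $N=T$:** Our main result concerns any fixed $\alpha\in(0,1)$. Recovering even a constant fraction of the optimal matching then requires $B\ge d^2/\mathrm{polylog}(d)$, and $B$ of order $d^2$ suffices.

**Other Orders and Other Constraints:** For $B=d^\beta$ with $1<\beta<2$, random arrival order raises the limiting fraction to exactly $\min\{1,\alpha\}$. If a request may use three resources, recovering a constant fraction under adversarial order requires capacity exponential in $d$, for every $\alpha$.

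Section 2 gives the model, and Section 3 presents the policy and the theorems. Section 4 proves the guarantees, and Section 5 concludes. The remaining proofs are in the Appendix.

### 1.2. Summary of Related Work

**Allocation from Samples:** Prophet inequalities from samples begin with Azar et al. (2014). Kaplan et al. (2020, 2022) study selection and matching in essentially the present model, with total value as the objective. For packing, Faw et al. (2026), improving on Ghuge et al. (2025), obtain a $1-O(\epsilon)$ fraction of the optimal value from a sample of rate $p$ once $B=\Omega(p^{-1}\epsilon^{-2}\log(d/\epsilon))$. For value, then, logarithmic capacity suffices at every constant sampling rate. Our threshold concerns the identity of the selected requests. Soto et al. (2018) call this measure intersection-competitiveness and achieve a constant for every matroid under random order. Theorem 3 with $\alpha=0$ rules this out for bipartite matching, even with nearly quadratic capacities.

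**Methodology:** Testing an arrival against the optimum of a sample is a standard device (Kesselheim et al. (2013)). Our analysis combines an isoperimetric inequality of Talagrand (1993) with a weighted form of the path-counting argument of Coppersmith and Elkin (2006). Our hard instances use the northwest-corner rule (Hoffman (1963)). They also hide a bit in the parity of many noisy bits, an idea from wiretap coding (Wyner (1975)) and the XOR lemma of Sahai and Vadhan (2003). A related change of behavior occurs in predicting unseen species, where extrapolating beyond the sample size becomes harder (Good and Toulmin (1956), Polyanskiy and Wu (2019)). There the exponent of the optimal rate varies continuously, whereas here it jumps.

## 2. Problem Formulation

The $d$ resources are divided into *left* and *right* resources. A *request* names one resource on each side and has a positive value. Many requests may name the same pair. A set of requests is *feasible* if it uses each resource at most $B$ times, where $B$ is a positive integer.

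We assume that distinct sets of requests have distinct total values, which an arbitrarily small perturbation ensures. Let $\mathrm{OPT}(X)$ be the most valuable feasible subset of $X$, and write $\mathrm{OPT}_b(X)$ when the capacities are $b$ instead of $B$. We write $X+e$ for $X\cup\{e\}$ and $\triangle$ for symmetric difference. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use the model of Amjad et al. (2017), with one request per period.

**Definition 1 (Data-Driven Prophet Model).**

1. *An adversary chooses $N+T$ requests.*
2. *A uniformly random $N$ of them form the history $H$, which is shown to the policy.*
3. *The others form the future $F$ and arrive in an order chosen by the adversary.*
4. *The policy irrevocably accepts or rejects each arrival, keeping its accepted set $\mathrm{ALG}$ feasible.*

The *performance ratio* is
$$Z=\frac{|\mathrm{ALG}\cap \mathrm{OPT}(F)|}{|\mathrm{OPT}(F)|}.$$
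Let $\mathrm{ONLINE}(d,B,N,T)$ be the best worst-case value of $\mathsf E[Z]$ over randomized policies, and let
$$V_\alpha(d,B)=\limsup_{T\to\infty}\mathrm{ONLINE}(d,B,\lceil\alpha T\rceil,T).$$

## 3. The Replay Policy

The policy asks whether each arrival would have been chosen had it appeared in the past.

---

**Replay Policy**

1. Choose a reference set $R$ and a reference capacity $b$.
   - If $N\ge T$, let $R$ be a uniformly random $T$-subset of $H$, and let $b=B$.
   - If $N<T$, let $R=H$ and $b=\lceil B'(N+1)/(N+T)\rceil$, where $B'=\lfloor B(N+T)/T\rfloor$.
2. Call an arrival $e$ a *candidate* if $e\in\mathrm{OPT}_b(R+e)$.
3. Accept each candidate for which capacity remains.

---

When only one resource is scarce, this is a fixed threshold policy.

### 3.1. Performance of the Replay Policy

**Theorem 1.** *For every instance and every arrival order, the replay policy satisfies the following.*

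*a. If $N\ge T$, then $\mathsf E[Z]\ge 1-C\sqrt{d/B}$.*

*b. If $N<T$, then $\mathsf E[Z]\ge 1-Cd\sqrt{T/((N+1)B)}$.*

Here is the intuition for the two rates. Demand at each resource fluctuates by about $\sqrt B$. The optimum responds nonlinearly, so these fluctuations can add up to a systematic displacement of order $d\sqrt B$. A reference set of size $T$ reproduces that displacement and leaves only a random error of order $\sqrt{dB}$. A smaller reference set has a different noise level and produces a different displacement.

### 3.2. Upper Bounds

One might hope to correct the bias of a short history. Part b of the next theorem shows that this can gain at most a polylogarithmic factor.

**Theorem 2.**

*a. For every $\alpha>0$, every $B$, and all $d$ above a universal constant,*
$$V_\alpha(d,B)\le 1-c\min\{1,\sqrt{d/B}\}\qquad\text{and}\qquad V_\alpha(d,B)\le C(B/d)^{1/3}.$$

*b. Fix $\alpha\in(0,1)$ and let $D=d/(\ln d)^{3/(1-\alpha)}$. For all $d\ge d_0(\alpha)$ and $B\ge\sqrt d$,*
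$$V_\alpha(d,B)\le 1-c\min\Big\{1,\frac{D}{\sqrt B}\Big\}\qquad\text{and}\qquad V_\alpha(d,B)\le C\Big(\frac{\sqrt B}{D}+\frac1{\ln d}\Big).$$

*c. If a request may instead use any set of at most three resources, then the corresponding value is at most $C(\ln(2B)/d)^{1/3}$ for every $\alpha>0$.*

Capacities below $\sqrt d$ are covered by part a. Theorems 1a and 2b give the threshold.

**Corollary 1.** *Fix $\alpha>0$ and $1<\beta<2$. Then*
$$\lim_{d\to\infty}V_\alpha(d,\lceil d^\beta\rceil)=\begin{cases}1&\text{if }\alpha\ge1,\\ 0&\text{if }\alpha<1.\end{cases}$$

Under random order, a policy can make up its missing data by rejecting the first $T-N$ arrivals. In the same regime, this is asymptotically optimal. Let $V^{\mathrm{ro}}_\alpha$ be the analogue of $V_\alpha$ when $F$ arrives in uniformly random order.

**Theorem 3.** *Fix $\alpha\ge0$ and $1<\beta<2$. Then $\lim_{d\to\infty}V^{\mathrm{ro}}_\alpha(d,\lceil d^\beta\rceil)=\min\{1,\alpha\}$.*

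## 4. Proof of Theorem 1

We first remove the arrival order from the problem. Let $\mathcal C$ be the set of candidates and let $J\subseteq F$ be feasible. Charge each rejected candidate to a full resource that it uses. The number charged to a resource is at most the excess of its load under $\mathcal C$ over $B$, hence at most its load under $\mathcal C\setminus J$. So at most $2|\mathcal C\setminus J|$ candidates are rejected, and
$$|J\setminus\mathrm{ALG}|\le 2\,|\mathcal C\triangle J|.\tag{1}$$

### 4.1. The Residual Graph

In this subsection the capacities are any nonnegative integers $\mathbf b=(b_v)$. Let $O=\mathrm{OPT}_{\mathbf b}(X)$, and call a resource *saturated* if $O$ uses all of its capacity. The *residual graph* has one node for each saturated resource and one node $o$ representing all the others. Its arcs are as follows.

- A request outside $O$ is an arc from its left end to its right end, with gain equal to its value.
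- A request in $O$ is an arc from its right end to its left end, with gain equal to minus its value.
- There are *slack arcs* of gain zero from each saturated left resource to $o$, and from $o$ to each saturated right resource.

We use two facts, both of which also hold for the arcs of requests outside $X$.

First, toggling the requests of a simple cycle keeps $O$ feasible. No saturated resource gains load. Since the cycle visits $o$ at most once, no other resource gains more than one unit.

Second, call a set $\Delta$ of requests *balanced* if each saturated resource is used by $\Delta\setminus O$ at most as often as by $\Delta\cap O$. Adding copies of slack arcs to a balanced set equalizes in-degrees and out-degrees, so the result splits into simple cycles.

Every cycle contains a request, so optimality of $O$ implies that every cycle within $X$ has negative gain. A maximum-gain walk between two given nodes is therefore a simple path, which we call a *best path*. It is unique: its gain determines its requests, and these determine its slack arcs by flow conservation. Subpaths of best paths are best paths.

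**Lemma 1.**

*a. If $f\notin\mathrm{OPT}_{\mathbf b}(X+f)$, then $\mathrm{OPT}_{\mathbf b}(X\triangle\{f\})=O$. Otherwise it is obtained from $O$ by toggling $f$ and the requests on the best path from the head of $f$ to its tail.*

*b. Let $Y\subseteq X$. Suppose $b'_v$ equals the load of $O\cap Y$ at each saturated $v$, and is at least that load elsewhere. Then $\mathrm{OPT}_{\mathbf b'}(Y)=O\cap Y$.*

*c. For all capacity vectors, $|\mathrm{OPT}_{\mathbf b}(X)\triangle\mathrm{OPT}_{\mathbf b'}(X)|\le d\,\|\mathbf b-\mathbf b'\|_1$.*

*Proof.* (a) The first claim is immediate. For the second, the symmetric difference of the two optima is balanced and contains $f$. Split it into cycles. Toggling only the cycle through $f$ gives a feasible subset of $X\triangle\{f\}$. Any other cycles would have negative gain, so there are none. Every simple path from the head of $f$ to its tail also gives a feasible subset, so the path used is best.

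(b) For any other $\mathbf b'$-feasible $I\subseteq Y$, the set $I\triangle(O\cap Y)$ is balanced and so has negative gain.

(c) Lowering $b_v$ by one is equivalent to adding a very valuable request between $v$ and a new resource. By (a), this toggles at most $d$ other requests. Now change the capacities one unit at a time. ∎

**Lemma 2.** *Consider $p$ best paths, with repetition allowed, in a residual graph with at most $\nu$ nodes. If $h_a$ of them contain arc $a$, then $\sum_a\sqrt{h_a}\le\nu\sqrt{2p}$.*

*Proof.* Discard unused arcs, and let $h_{aa'}$ count the paths containing both $a$ and $a'$. By Cauchy–Schwarz over the paths $\Pi$,
$$\Big(\sum_a\sqrt{h_a}\Big)^2=\Big(\sum_\Pi\sum_{a\in\Pi}h_a^{-1/2}\Big)^2\le p\sum_{a,a'}\frac{h_{aa'}}{\sqrt{h_ah_{a'}}}.$$
Each summand is at most one. If $a$ equals or precedes $a'$ on a best path, then they are the first and last arcs of the best path from the tail of $a$ to the head of $a'$. Those two nodes determine the pair, so at most $2\nu^2$ summands are nonzero. ∎

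### 4.2. Proof of Part a

We use the following inequality of Talagrand (1993). Let $X$ be a uniformly random subset of a finite set, let $\mathcal A$ be a family of subsets, and put $\mu=\mathsf P(X\in\mathcal A)$. For $X\in\mathcal A$, let $h(X)$ count the elements $f$ with $X\triangle\{f\}\notin\mathcal A$. Put $h(X)=0$ otherwise. Then
$$\mu(1-\mu)\le C\,\mathsf E\sqrt{h(X)}.\tag{2}$$

The fixed set $Q$ in the next statement is needed only for Theorem 3.

**Proposition 1.** *Let $Q$ and $P$ be disjoint sets of requests with $|P|=2n\ge2$. Split $P$ uniformly into halves $H'$ and $F'$. Put $J=\mathrm{OPT}(Q\cup F')$ and $\mathcal C=\{e\in F':e\in\mathrm{OPT}(Q\cup H'+e)\}$. Then*
$$\mathsf E\min\Big\{1,\frac{|\mathcal C\triangle(J\cap F')|}{|J|}\Big\}\le C\sqrt{d/B}.$$

*Proof.* The claim is trivial if $|Q\cup P|\le B$. Otherwise let $I_0$ be a largest feasible subset of $Q\cup P$ and put $K=|I_0|$, so that $B\le K\le dB$. A feasible set saturates at most $2K/B$ resources. Hence every residual graph has at most $\nu=3K/B$ nodes. Put $\kappa=\min\{K,2n\}$.

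For $X\subseteq P$ define
$$O(X)=\mathrm{OPT}(Q\cup X)\cap P,\qquad G(X)=\{e\in P:e\in O(X+e)\}.$$
Then $G(X)\cap X=O(X)$, and whether $e\in G(X)$ does not depend on whether $e\in X$.

*Step 1: independent sampling.* Let $X$ be a uniformly random subset of $P$. Put
$$\mu_e=\mathsf P(e\in G(X)),\qquad G^*=\{e:\mu_e\ge\tfrac12\},\qquad \Phi(X)=|O(X)\triangle(G^*\cap X)|.$$
We have $\mathsf E|G(X)|=2\mathsf E|O(X)|\le2\kappa$, and so $|G^*|\le4\kappa$.

Let $h_e$ be the function in (2) for the family $\{X:e\in G(X)\}$. By Lemma 1a, each $f\in G(X)$ gives one best path in the residual graph of $\mathrm{OPT}(Q\cup X)$. For $e\in O(X)$, the number of these paths through $e$ is $h_e(X)$. By (2) and Lemma 2,
$$\mathsf E\Phi(X)=\frac12\sum_e\min\{\mu_e,1-\mu_e\}\le C\,\mathsf E\sum_{e\in P}\sqrt{h_e(X)}=2C\,\mathsf E\sum_{e\in O(X)}\sqrt{h_e(X)}\le4C\nu\sqrt K.$$

*Step 2: fixed sample sizes.* Let $\delta_j$ be the mean of $\Phi$ over $j$-subsets of $P$. Add a random new element $f$ to a random $j$-subset. It enters the optimum with probability at most $\kappa/(j+1)$, and then changes at most $\nu$ requests. It lies in $G^*$ with probability at most $4\kappa/(2n)$. Hence
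$$|\delta_{j+1}-\delta_j|\le5\nu\kappa/(j+1).$$
The binomial variable $|X|$ satisfies $\mathsf E(|X|-n)^2=n/2$ and $\mathsf E(\min\{|X|,n\}+1)^{-2}\le C/n^2$. By Cauchy–Schwarz,
$$|\mathsf E\Phi(X)-\delta_n|\le5\nu\kappa\,\mathsf E\frac{\big||X|-n\big|}{\min\{|X|,n\}+1}\le \frac{C\nu\kappa}{\sqrt n}\le C\nu\sqrt K.$$
Thus $\delta_n$ and $\delta_{n+1}$ are both at most $C\nu\sqrt K$.

For uniform $e\in F'$, the set $H'+e$ is a uniform $(n+1)$-subset with a uniformly marked element. Therefore $\mathsf E|\mathcal C\triangle(G^*\cap F')|=\frac n{n+1}\delta_{n+1}$, and
$$\mathsf E|\mathcal C\triangle(J\cap F')|\le\delta_{n+1}+\delta_n\le C\nu\sqrt K.$$

*Step 3: the denominator.* Let $I=I_0\cap(Q\cup F')$. Every request of $I\setminus J$ uses a resource saturated by $J$. Such a resource is used by $I\setminus J$ at most as often as by $J\setminus I$. It follows that $|J|\ge|I|/2$. The size of $I$ has mean at least $K/2$ and variance at most $K/4$, so $\mathsf P(|J|<K/8)\le4/K$. The expectation in the proposition is therefore at most
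$$4/K+C\nu/\sqrt K\le C\sqrt{d/B}.\qquad∎$$

For part a, condition on $P=R\cup F$, whose split into $R$ and $F$ is uniform. Apply Proposition 1 with $Q=\emptyset$, and then (1). ∎

### 4.3. Proof of Part b

Put $q=T/(N+T)$ and $\rho=(N+1)/(N+T)\le q$. We may assume $(N+1)B/T\ge2$, since otherwise the bound is trivial. Then $\rho B'\ge(N+1)B/(2T)\ge1$. Note also that $\lceil qB'\rceil=B$.

Let $O$ be the optimum of all $N+T$ requests at capacity $B'$. If $N+T<B'$, the policy accepts everything and $Z=1$. Otherwise $|O|\ge B'$.

Let $\sigma\in\{\rho,q\}$, and let $Y$ be a uniform subset of $\sigma(N+T)$ requests. We claim that
$$\mathsf E\big|\mathrm{OPT}_{\lceil\sigma B'\rceil}(Y)\triangle(O\cap Y)\big|\le\frac{8d\,\sigma|O|}{\sqrt{\sigma B'}}.\tag{3}$$

Let $n_v$ and $\ell_v$ be the loads of $O$ and $O\cap Y$ at $v$. Then $\ell_v$ has mean $\sigma n_v$ and variance at most $\sigma n_v$. Set $b'_v=\ell_v$ if $n_v=B'$, and $b'_v=\max\{\ell_v,\lceil\sigma B'\rceil\}$ otherwise. Write $\eta_v=|b'_v-\lceil\sigma B'\rceil|$.

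- If $n_v>B'/2$, then $\eta_v\le|\ell_v-\sigma n_v|+1$, so $\mathsf E\eta_v\le2\sqrt{\sigma B'}$.
- If $n_v\le B'/2$, then $\eta_v\le(\ell_v-\sigma n_v)^2/(2\sigma B')$, so $\mathsf E\eta_v\le n_v/(2B')$.

In both cases $\mathsf E\eta_v\le4(n_v/B')\sqrt{\sigma B'}$. Since $\sum_vn_v=2|O|$, Lemma 1b and 1c give (3).

Let $\epsilon=d/\sqrt{\rho B'}$. By (3) with $\sigma=q$,
$$\mathsf E|\mathrm{OPT}(F)\triangle(O\cap F)|\le8\epsilon q|O|.$$
By (3) with $\sigma=\rho$ and the marking argument of Step 2,
$$\mathsf E|\mathcal C\triangle(O\cap F)|\le(q/\rho)\cdot8\epsilon\rho|O|=8\epsilon q|O|.$$
The inequalities of Chebyshev and Markov show that $|\mathrm{OPT}(F)|\ge q|O|/4$, except with probability at most $4/(q|O|)+32\epsilon\le36\epsilon$. Now (1) gives $\mathsf E[1-Z]\le C\epsilon$, as required. ∎

## 5. Conclusion

For a single resource, the amount of history matters only up to constant factors. For bipartite matching under the same performance ratio, $N=T$ is an exact threshold, at which the capacity needed in the worst case drops from nearly quadratic to linear in the number of resources. The separation is asymptotic, and the value of $d_0(\alpha)$ in our proof is very large. Two questions remain.

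1. **Logarithmic factors:** Theorems 1b and 2b differ by a power of $\ln d$ that depends on $\alpha$. We do not know the correct power.
2. **The critical window:** How quickly must $1-N/T$ tend to zero with $d$ for linear capacity to suffice?

## A. Proof of Theorem 2

All three parts use one template. Small *blocks* produce a random number $s$, and a long *track* shifts its entire optimal matching by $s$. To do well, a policy must guess $s$. We use random instances, since a bound on average performance also bounds worst-case performance.

### A.1. The Template

A *class of rate $\lambda$* consists of $\mathrm{Poisson}((1+\alpha)\lambda)$ requests with the same resources and the same base value. Given the rates, class sizes are independent. Requests on a separate pair of resources pad the total to $N+T$.

As $T\to\infty$, the probability that the classes alone exceed $N+T$ vanishes. The historical and future counts of the classes converge in total variation to independent Poisson variables with means $\alpha\lambda$ and $\lambda$. An *abundant* class has a rate so large that it has at least $B$ future requests, except with arbitrarily small probability. We let $T$, and then the abundant rates, tend to infinity, and omit these vanishing errors.

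Let $n=\lfloor d/4\rfloor$. The **track** has left resources $u_1,\dots,u_n$ and right resources $w_1,\dots,w_n$. Each pair $(u_i,w_j)$ carries an abundant class of base value $(n+1-i)(n+1-j)$.

There are $m\le n/2$ **blocks**. Block $i$ is an ordered list of classes on $u_i$ and one or more private resources. Let $g\le d/2$ be the total number of private and padding resources.

Block classes have as base values distinct positive powers of $d^3B$, decreasing along each list. Padding has base value 1. Every request receives an independent perturbation, uniform on $[0,1/(2dB)]$.

A feasible set has at most $dB$ requests. Hence $\mathrm{OPT}(F)$ maximizes base value, and it processes each block greedily, taking as many requests of each successive class as fit. Let $s_i\in[0,B]$ be the load that block $i$ places on $u_i$, and put $s=\sum_is_i$.

On the track, exchanges give three properties of the optimum. Every left resource is filled. Right resources are filled in index order. No two used pairs $(i,j')$ and $(i',j)$ have $i<i'$ and $j<j'$. So the remaining left units are matched to the right units in order.

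For $i>m$, resource $u_i$ occupies positions $((i-1)B-s,\,iB-s]$, while $w_j$ occupies $((j-1)B,\,jB]$. The optimum therefore takes
$$x_{ij}(s)=\big(B-|s-(i-j)B|\big)^+\tag{4}$$
requests on $(u_i,w_j)$.

The policy's *view* at a given moment consists of the history, the arrivals so far, and its own coins. Given the class counts seen, the rest of the view carries no information about $s$. A *guess* $\hat s$ is a possibly randomized function of the view. Define
$$\psi(r)=\sup_{\hat s}\mathsf P(|s-\hat s|\le r).$$

**Lemma 3.** *Let $d\ge20$, and let $S\subseteq F$ be a feasible set whose track requests are determined by the view. Put $Z_S=|S\cap\mathrm{OPT}(F)|/|\mathrm{OPT}(F)|$. For $0<r\le B$,*
$$\mathsf E[Z_S]\le\frac{20g}d+\psi(B)\qquad\text{and}\qquad \mathsf E[Z_S]\le1-\frac{r\,(1-\psi(r))}{40B}.$$

*Proof.* Let $z_{ij}$ count the requests of $S$ on $(u_i,w_j)$. For $i>m$, the overlap with the optimum at $u_i$ is at most
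$$\phi_i(s)=\sum_j\min\{z_{ij},x_{ij}(s)\}.$$
There are $n-m\ge d/10$ such rows, each holding $B$ optimal requests. There are at most $(g+m)B\le2gB$ other optimal requests.

Guessing $(i-j)B$ with probability $z_{ij}/B$ shows that $\mathsf E\phi_i(s)\le B\psi(B)$. This gives the first bound.

For the second, (4) implies that for all $s,s'$,
$$\sum_j\min\{x_{ij}(s),x_{ij}(s')\}\le B-\tfrac12\min\{B,|s-s'|\}.$$
Indeed, the sum equals $B-|s-s'|$ if two terms are positive, is at most $B-|s-s'|/2$ if one is, and is zero otherwise.

The left side is at least $\phi_i(s)+\phi_i(s')-B$. So any two shifts with $\phi_i>B-r/4$ are within $r$ of each other. Guessing one such shift, when one exists, gives $\mathsf P(\phi_i(s)>B-r/4)\le\psi(r)$. Sum the resulting losses over the rows and use $|\mathrm{OPT}(F)|\le dB$. ∎

In the rest of this section, the adversary presents all track requests first, in random order, and the view is taken just after they arrive. Lemma 3 then applies to $S=\mathrm{ALG}$.

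### A.2. Part a

Each block is one class of rate $B/2$ joining $u_i$ to a private resource. The $s_i$ are independent copies of $\min\{B,\mathrm{Poisson}(B/2)\}$, independent of the view. Uniformly in $B$, their variance is $\Theta(B)$ and their third absolute central moment is $O(B^{3/2})$. The Berry–Esseen theorem gives
$$\psi(r)\le C\Big(\frac r{\sqrt{mB}}+\frac1{\sqrt m}\Big).$$

For the first claim, take $m=\lfloor n/2\rfloor$ and $r=\min\{B,c\sqrt{dB}\}$, with $c$ small enough that $\psi(r)\le1/2$.

For the second, we may assume $B\le d$. Take $m=\lfloor\frac n2(B/d)^{1/3}\rfloor$. Both $g/d=(m+2)/d$ and $\psi(B)$ are then $O((B/d)^{1/3})$. ∎

### A.3. Part b

We build a block whose output depends on the parity of $k$ hidden bits. The future is large enough to determine all $k$ bits with high probability. The slightly smaller history leaves many of them in doubt, and so reveals almost nothing about their parity.

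Set
$$A=\frac3{1-\alpha},\quad t=\sqrt{2A\ln\ln d},\quad k=\lceil(\ln d)^{A-1}\rceil,\quad L=\sqrt{tB},\quad m=\Big\lfloor\frac d{k\ln d}\Big\rfloor.$$
Asymptotic notation refers to $d\to\infty$ with $\alpha$ fixed, uniformly over $B\ge\sqrt d$. For large $d$, all rates below are positive and $mL\ge D\sqrt B$.

We use the Berry–Esseen bound $O(\lambda^{-1/2})$ for the normal approximation of $\mathrm{Poisson}(\lambda)$. For $\lambda$ of order $B$, this error is smaller than every power of $1/\ln d$.

**The Blocks:** Draw $\theta$ uniformly from $\{1,\dots,m\}$, and give block $i$ the parity $\pi_i=\mathbb 1(i\le\theta)$. Independently in each block, draw bits $\xi_1,\dots,\xi_k$ uniformly, subject to the number $\zeta$ of zeros having parity $\pi_i$.

The block has left resources $a_1,\dots,a_k$ and a right resource $h$. Each has a private partner on the opposite side. The classes, in order, are:

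1. For $j=1,\dots,k$, a *signal* class joining $a_j$ to its partner. Its rate is $B+t\sqrt B$ if $\xi_j=0$, and $B-t\sqrt B$ if $\xi_j=1$.
2. For $j=1,\dots,k$, a *link* class of rate $L$ joining $a_j$ to $h$.
3. A *filler* class of rate $B-kL$ joining $h$ to its partner.
4. For $l=1,\dots,k$, a *step* class of rate $L$. It joins $h$ to $u_i$ if $l$ is odd, and to its partner if $l$ is even.

The instance is bipartite, and $g=(2k+2)m+2\le5d/\ln d$.

**The Optimum Detects the Parity:** Let $Y_j$, $U_j$ and $U_0$ be the future counts of the signal, link and filler classes. Let $W_l$ be the total future count of the first $l$ step classes, with $W_0=0$. After the filler, the capacity left at $h$ is
$$y=\Big(B-U_0-\sum_{j=1}^k\min\{U_j,(B-Y_j)^+\}\Big)^+,$$
and the block's output is
$$s_i=\sum_{l\text{ odd}}\big(\min\{y,W_l\}-\min\{y,W_{l-1}\}\big).\tag{5}$$

Condition on the bits. We have $\min\{L,(B-Y_j)^+\}=L\xi_j$ unless $Y_j$ deviates from its mean by at least $(t-\sqrt t)\sqrt B$. That deviation has probability at most $(\ln d)^{-A+o(1)}$. Therefore
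$$\mathsf E|y-\zeta L|\le\sqrt B+k\sqrt L+kL(\ln d)^{-A+o(1)}=o(L).$$
Also $\sum_l\mathsf E|W_l-lL|\le k\sqrt{kL}=o(L)$.

Expression (5) is 1-Lipschitz in $y$ and in each $W_l$. At $y=\zeta L$ and $W_l=lL$, it equals $L\lceil\zeta/2\rceil=L(\zeta+\pi_i)/2$. Under either parity, $\mathsf E\zeta=k/2$. Hence the means $\mu_\pi=\mathsf E[s_i\mid\pi_i=\pi]$ satisfy
$$\gamma:=\mu_1-\mu_0=(\tfrac12+o(1))L\ge L/3.$$
Since $0\le s_i\le W_k$ and the blocks are independent given $\theta$,
$$\mathsf E[s\mid\theta]=m\mu_0+\theta\gamma,\qquad\mathrm{Var}(s\mid\theta)\le2m(kL)^2.\tag{6}$$

**The History Hides the Parity:** The historical count of a signal class has law $P_0=\mathrm{Poisson}(\alpha(B+t\sqrt B))$ or $P_1=\mathrm{Poisson}(\alpha(B-t\sqrt B))$. Let $\tau$ be their total variation distance.

Their likelihood ratio is monotone. So either $P_1\le P_0$ pointwise on $[\alpha B,\infty)$, or $P_0\le P_1$ pointwise on $[0,\alpha B]$. Thus
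$$1-\tau\ge\min\{P_1([\alpha B,\infty)),\,P_0([0,\alpha B])\}=e^{-(\alpha+o(1))t^2/2}=(\ln d)^{-\alpha A+o(1)}.$$
Because $\alpha A=A-3$, we have $k(1-\tau)\ge(\ln d)^{2-o(1)}$. Hence $\tau^k\le d^{-2}$ for large $d$.

The joint laws of a block's $k$ historical signal counts under the two parities differ by the signed measure
$$\pm2^{-(k-1)}(P_0-P_1)^{\otimes k}.$$
Their total variation distance is therefore exactly $\tau^k$. All other counts in the view are independent of the bits and of the signal counts. So the laws of the view under any two values of $\theta$ are within $m\tau^k\le1/d$ in total variation.

**Completing the Argument:** Let $r'=mL/\ln d$. If $|s-\hat s|\le r$, then one of two events occurs.

- The shift satisfies $|s-\mathsf E[s\mid\theta]|>r'$. By (6), this has probability at most $2k^2(\ln d)^2/m$.
- The guess satisfies $|m\mu_0+\theta\gamma-\hat s|\le r+r'$. A fixed guess does so for at most $1+6(r+r')/L$ values of $\theta$. This event therefore has probability at most $1/d+1/m+6(r+r')/(mL)$.

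For large $d$ we obtain
$$\psi(r)\le\frac{6r}{D\sqrt B}+\frac7{\ln d}.\tag{7}$$
Both claims follow from Lemma 3, using $r=\min\{B,D\sqrt B/24\}$ for the first and $r=B$ for the second. ∎

### A.4. Part c

Let $\ell=\lceil\log_2B\rceil+1$. Block $i$ has private resources $a_j,p_j,p'_j$ for $0\le j<\ell$, and we set $a_\ell=u_i$. Its first class has rate 1 and uses only $a_0$. Then, for $j=0,\dots,\ell-1$ in turn, it has three abundant classes, on
$$\{a_j,p_j,p_j'\},\qquad\{p_j,a_{j+1}\},\qquad\{p'_j,a_{j+1}\}.$$

Suppose $a_j$ already has load $y$. The first of these classes takes $B-y$ requests and leaves $y$ units at each of $p_j$ and $p'_j$. The next two classes then put load $\min\{2y,B\}$ on $a_{j+1}$.

So $s_i=B$ if the rate-1 class has a future request, and $s_i=0$ otherwise. Thus $s/B$ is $\mathrm{Binomial}(m,1-1/e)$ and independent of the view, which gives $\psi(B)\le C/\sqrt m$.

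We may assume that $d/\ell$ exceeds a large constant. Take $m=\lfloor(d/\ell)^{2/3}\rfloor$, so that $g=3\ell m+2$. Lemma 3 gives $\mathsf E[Z]\le C(\ell/d)^{1/3}$. ∎

## B. Proof of Theorem 3

Theorem 1a covers $\alpha\ge1$. Let $\alpha<1$ and $B=\lceil d^\beta\rceil$.

**Achievability:** We may assume $\alpha>0$. Reject the set $Q$ of the first $T-N$ arrivals. On the set $F'$ of the last $N$ arrivals, run the replay policy with $R=H\cup Q$ and $b=B$.

Given $Q$ and $P=H\cup F'$, the split of $P$ is uniform. The expected fraction of $\mathrm{OPT}(F)$ lying in $F'$ is $N/T$. Proposition 1, together with (1) applied to $\mathrm{OPT}(F)\cap F'$, gives
$$\mathsf E[Z]\ge N/T-C\sqrt{d/B}.$$

**Impossibility:** Fix $\alpha'\in(\alpha,1)$. Use the blocks of Section A.3 with $A,t,k,L,m,D$ computed from $\alpha'$. Take the view after $\lfloor(\alpha'-\alpha)T\rfloor$ arrivals, and let $S$ be the set accepted by then.

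As $T\to\infty$, a class of rate $\lambda$ contributes $\mathrm{Poisson}(\alpha'\lambda)$ requests to this view. Given that number, their division between history and arrivals does not depend on $\lambda$.

The proof of (7) used only (6) and the near-independence of the view from $\theta$, so it applies unchanged. Lemma 3 gives $\mathsf E[Z_S]\le C(\sqrt B/D+1/\ln d)$, which tends to zero because $\beta<2$.

In the limit $T\to\infty$, the later arrivals contain an expected fraction $1-\alpha'+\alpha$ of $\mathrm{OPT}(F)$. Hence $\limsup_dV_\alpha^{\mathrm{ro}}(d,B)\le1-\alpha'+\alpha$. Let $\alpha'\uparrow1$. ∎
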